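# Sharp Rates for Guided Model Merging: Trading Centralized Samples for Decentralized Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

In guided model merging, a server uses its own data to choose the coefficients with which client updates are combined. The existing convergence theorem, due to Zhu et al., identifies the server's loss with the population loss. It gives acceleration only if the gradient noise vanishes at stationary points. We remove both restrictions.

Suppose the server receives $N$ delayed client updates and has $n$ samples, each with gradient variance at most $s^2$ in every direction. Let $\sigma_r^2$ be the client variance left after the $r$ largest noise directions are removed. For smooth nonconvex losses and noise of bounded kurtosis, we show that guided merging reaches a squared gradient norm of order
$$\min_{r\ge0}\Big\{\sigma_r/\sqrt N+s\sqrt{r/n}+r/N\Big\},$$
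plus a delay term, in every dimension. The choice $r=0$ gives the usual federated rate, and a decaying spectrum gives a better exponent.

We also prove a lower bound for all randomized methods that use client and server stochastic gradients, whether or not they merge. It matches the upper bound up to a constant once the rank that balances the terms is at least logarithmic.

## 1. Introduction

A model can be trained on data held by a server, on data that remain with clients, or on both. Client updates summarize many examples, but they are heterogeneous and arrive late. Server examples are available at once, but there are usually too few of them to estimate a gradient in a space of millions of parameters.

**Guided Merging in the Hybrid Regime.** Zhu et al. [1] combine the two sources in a framework called Feddle. The server stores client updates as *anchors* in a *model atlas*, and uses its data to search for a good linear combination of them.

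Their main result [1, Theorem 1] makes two claims about $K$ communication rounds. First, Feddle is at least as fast as FedAvg and FedBuff. Second, the rate improves to order $1/K$ if the noise variance is at most a constant times $\|\nabla F\|^2$ and delayed gradients are comparable in norm to current ones. The theorem assumes bounded gradients, bounded delays and bounded merging coefficients.

**Challenges in the Analysis.** That theorem leaves three questions open.

- Its proof evaluates the search on the population loss. How much centralized data does the search need?
- Its signal-to-noise condition forces all clients to agree at every stationary point. Does merging help when heterogeneity persists?
- It compares two upper bounds. Is merging faster than *every* decentralized method?

Our answers rest on two findings.

> *Finding 1.* Centralized data can cancel the $r$ dominant directions of the client noise. The price is the server's variance in $O(r)$ directions, regardless of the model dimension.
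>
> *Finding 2.* No other use of the same stochastic gradients does better in the worst case, except possibly on the first logarithmically many noise directions.

**We make the following contributions:**

- **(1)** We prove a convergence rate for guided merging with finitely many server samples, local steps and delays (Theorem 1). It needs no bound on gradients or coefficients, no signal-to-noise condition and no comparability of delayed gradients.
- **(2)** The rate is never worse than that of FedBuff. If the noise eigenvalues decay like $i^{-\alpha}$, it improves from $N^{-1/2}$ to $N^{-\alpha/(\alpha+1)}$ as the server sample grows.
- **(3)** We prove a corresponding lower bound for all hybrid methods (Theorem 2). It separates guided merging polynomially from every purely decentralized and every purely centralized method.
- **(4)** Under the signal-to-noise condition of [1], we determine the optimal dependence on the noise constant and the delay. This optimal rate is attained without any server data.

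## 2. Related Work

**Learning from Decentralized Data.** FedAvg [2], FedBuff [3] and FADAS [4] have a leading error term of order $\sigma_0/\sqrt N$, where $\sigma_0^2$ is the total variance of a client update. Sharper asynchronous analyses [5, 6] refine the dependence on delays and keep this leading term. We improve the leading term and measure delays only through their maximum. CA2FL [7] reduces the effect of heterogeneity in a different way, by storing one vector per client.

Arjevani et al. [8] show that $\sigma_0/\sqrt N$ is optimal if only the total variance is constrained. That SGD has rate $1/K$ under a signal-to-noise condition is also known [9].

**Learning from Hybrid Data.** The work closest to ours is [1]. MeritFed [10] also fits aggregation weights on auxiliary data. Its guarantee equals that of averaging the clients who share the target distribution, plus the error of the weight search. FedCLG [11] corrects client updates with server gradients. Its bounds involve the *total* server variance, which can be $d$ times the directional variance used here. Server-side information in one-shot weighted averaging is studied in [12]. To our knowledge, neither the trade-off in Theorem 1 nor a lower bound for it has appeared before.

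**Origins of the Techniques.** Searching a span of gradients goes back at least to sequential subspace optimization [13]. Using a small trusted sample to choose among candidates built from a large sample is the idea of semi-verified learning [14].

That optimized weights can beat averaging under spectral decay is well known in kernel quadrature [15]. Hayakawa, Lyons and Oberhauser [16] and Hayakawa [17] study when a random convex hull approaches its mean, and [17] uses block averages as we do. Lemma 1 is a dimension-free statement of this kind, proved in the style of the small-ball method [18]. Collecting a batch at a frozen model follows Rennala SGD [19].

Our lower bound builds on the chain constructions of [20, 8], including the Bernoulli masking of [8], and on random-rotation reductions such as [21].

## 3. Problem Statement

**Federated Learning from Decentralized Data.** We minimize $F=\frac1J\sum_{j=1}^JF_j$ on $\mathbb R^d$, starting from $w^0=0$, with $F(w^0)-\inf F\le\Delta$. The error of an output $\hat w$ is $\mathbb E\|\nabla F(\hat w)\|^2$.

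A *job* at a model $w$ goes to a client $j$ drawn uniformly and independently. Starting from $w_0=w$, the client takes $Q$ steps $w_{q+1}=w_q-\eta_l\,g_j(w_q)$ with fresh stochastic gradients. We work with the normalized update $(w-w_Q)/(\eta_lQ)$.

**Heterogeneous Data Distribution.** The normalized update equals $\nabla F(w)+h+\xi+e$, where
$$h=\nabla F_j(w)-\nabla F(w),\qquad \xi=\frac1Q\sum_{q<Q}\big(g_j(w_q)-\nabla F_j(w_q)\big),\qquad e=\frac1Q\sum_{q<Q}\big(\nabla F_j(w_q)-\nabla F_j(w)\big).$$
We call the centered vector $z(w)=h+\xi$ the *update noise*, and $e$ the *drift*.

**Asynchronous Communication.** In each round $k=0,\dots,K-1$ the server dispatches at most $M$ jobs. We put $N=MK$. An update dispatched in round $k$ is available by the start of round $k+\tau+1$. Subject to this bound, delays are arbitrary and may depend on the client and its data. The output is formed at the start of round $K$.

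**Centralized Data.** The server has $n\ge0$ independent samples. Each yields one stochastic gradient, without delay, at a point of the server's choice.

## 4. Guided Merging with Finite Centralized Data

### 4.1 Framework Architecture

We analyze a variant of Feddle. Its anchors are buffered, its search is scheduled, and its coefficient step is preconditioned. It runs for $S$ stages, with atlas size $A$, buffer size $B$ and server batch size $b$.

**Model Atlas.** A stage that starts at $w$ dispatches $AB$ jobs at $w$ and waits for them. This takes $\tau+\lceil AB/M\rceil$ rounds. The jobs are split, in order of dispatch, into $A$ buffers of size $B$. Anchor $a_i$ is the mean of the normalized updates in buffer $i$. Only $A$ running sums need to be stored.

**Coefficient Search.** Let $G=[a_1,\dots,a_A]$, and let $\hat g$ be the mean of $b$ unused server gradients at $w$. The gradient of the server loss with respect to the merging coefficients is $G^\top\hat g$. The server sets
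$$c=-\tfrac1L(G^\top G)^{+}G^\top\hat g,\qquad w^+=w+Gc=w-\tfrac1LP\hat g,\tag{1}$$
where $P$ is the orthogonal projection onto the span of the anchors.

**Fallback Mechanism.** If the server data are too scarce to help, the server uses one buffer and takes the FedBuff-type step $w^+=w-a_1/L$.

The output $\hat w$ is the starting point of a uniformly random stage.

### 4.2 Theoretical Analysis

Write $\Lambda=L\Delta$. All proofs are in Appendix A.

**Assumption 1 (Smoothness).** Every $F_j$ has an $L$-Lipschitz gradient.

**Assumption 2 (Client gradients).** The $g_j$ are unbiased, and for all $j$ and $w$,
$$\mathbb E\|g_j(w)-\nabla F_j(w)\|^2\le\sigma_l^2+C_0\|\nabla F(w)\|^2,\qquad \frac1J\sum_{i=1}^J\|\nabla F_i(w)-\nabla F(w)\|^2\le\sigma_g^2+C_0\|\nabla F(w)\|^2 .$$

The bounded-variance assumption of [1] is the case $C_0=0$. Its signal-to-noise condition gives the case $\sigma_l=\sigma_g=0$.

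Put $\bar\sigma^2=\sigma_g^2+\sigma_l^2/Q$ and fix a local step size
$$0<\eta_l\le\frac1{100LQ}\Big(1+3C_0+\frac{\bar\sigma^2K}{\Lambda}\Big)^{-1/2}.\tag{2}$$
This permits the order $1/(Q\sqrt K)$ used in [1].

**Assumption 3 (In-domain server data).** A server gradient at $w$ has mean $\nabla F(w)$ and covariance at most $s^2I$. If $n\ge1$, we enlarge $s$ if necessary so that $ns^2\ge\Lambda$.

**Definition 1 (Noise profile).** Let $\kappa\ge1$, $C\ge0$ and $\sigma_0\ge\sigma_1\ge\dots\ge0$. These numbers form a *noise profile* if, for every $w$ and $r\ge0$, we can write $z(w)=z'+z''$ with $\mathbb Ez'=0$ and $\mathbb E[z''\mid z']=0$ so that
$$\mathbb E\langle v,z'\rangle^4\le\kappa\big(\mathbb E\langle v,z'\rangle^2\big)^2\ \text{ for all }v,\qquad \sum_{i>r}\lambda_i(\operatorname{Cov}z')+\mathbb E\|z''\|^2\le\sigma_r^2+C\|\nabla F(w)\|^2 .$$
Here $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues. The eigenvectors are unknown to the server and may change arbitrarily with $w$.

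**Remark 1.** Both settings of [1] have a profile with $z'=0$ and $\kappa=1$, so the definition adds no assumption to them. If $C_0=0$, take $\sigma_r=\bar\sigma$ and $C=0$. If $\sigma_l=\sigma_g=0$, take $\sigma_r=0$ and $C=4C_0$ (Lemma 2).

Better profiles are common. If $C_0=0$ and $h$ has kurtosis at most $\kappa$ in every direction, then $z'=h$ gives
$$\sigma_r^2=\sup_w\sum_{i>r}\lambda_i(\operatorname{Cov}h)+\sigma_l^2/Q .$$
Under pure label skew, for example, $h$ is a linear image of the client's centered vector of label proportions. Its kurtosis is at most that of the proportions, and its rank is less than the number of classes. This holds for every network architecture.

**Theorem 1 (Upper bound).** *Suppose Assumptions 1–3 and (2) hold, and fix a noise profile. Define*
$$\mathcal R=\frac{\Lambda}{K}\Big(1+\tau+\frac CM\Big)+\min_{r\in\{0,1,2,\dots\}}\left\{\sqrt{\frac{\Lambda\sigma_r^2}{N}}+\sqrt{\frac{\Lambda\,r s^2}{n}}+\frac{\Lambda\kappa r}{N}\right\},\tag{3}$$
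*where the middle term in braces is $0$ if $r=0$, and is $\infty$ if $r>0=n$. With the parameters given in the proof, the method of Section 4.1 uses at most $K$ rounds and $n$ server samples, and*
$$\mathbb E\|\nabla F(\hat w)\|^2\le c_1\min\{\Lambda,\mathcal R\}$$
*for a universal constant $c_1$. The atlas has $O(1+r)$ anchors, where $r$ attains the minimum.*

**Remark 2 (Comparison with [1, Theorem 1]).** Under bounded variance, the choice $r=0$ gives, for every $n$,
$$\mathbb E\|\nabla F(\hat w)\|^2=O\left(\frac{\Lambda(1+\tau)}K+\sqrt{\frac{\Lambda(\sigma_g^2+\sigma_l^2/Q)}{MK}}\right).$$
Under the signal-to-noise condition it gives $O\big(\Lambda(1+\tau+C_0/M)/K\big)$. These are the two rates of [1], with fewer assumptions and explicit dependence on all parameters.

The new gain comes from $r\ge1$. Under label skew with $r+1$ classes, $\sigma_g$ disappears from (3), however large it is.

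**Remark 3 (Improved exponents).** Let $\sigma_r^2=(1+r)^{1-\alpha}$ with $\alpha>1$, which corresponds to eigenvalues of order $i^{-\alpha}$. Treat $\Lambda,s,\kappa,C,\tau,M,\alpha$ as constants. Then (3) has three regimes.

| Server samples | Order of the best $r$ | Order of $\mathcal R$ |
|---|---|---|
| $n\le N$ | $O(1)$ | $N^{-1/2}$ |
| $N\le n\le N^{\frac{2\alpha+1}{\alpha+1}}$ | $(n/N)^{1/\alpha}$ | $N^{-1/2}(N/n)^{\frac{\alpha-1}{2\alpha}}$ |
| $n\ge N^{\frac{2\alpha+1}{\alpha+1}}$ | $N^{\frac1{\alpha+1}}$ | $N^{-\frac{\alpha}{\alpha+1}}$ |

Here $N$ counts messages, each of which may summarize many examples, whereas $n$ counts single examples. The population-loss idealization of [1] corresponds to the last row.

**Remark 4 (Out-of-domain data).** Suppose server gradients have mean $\bar g(w)\ne\nabla F(w)$ and the same covariance bound. Suppose also that every atlas encountered satisfies $\|P(\bar g-\nabla F)\|\le\rho\|P\nabla F\|$ for some $\rho<1$. Then Theorem 1 holds with $c_1/(1-\rho^2)$ in place of $c_1$, with no error floor. This condition is stated in model space, so it differs from the coefficient-space cosine condition of [1, Theorem 2].

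We now turn to optimality. A *hybrid method* is any randomized algorithm that sends arbitrary points to at most $M$ clients per round and receives one stochastic gradient per job ($Q=1$). It may also take at most $n$ server gradients at arbitrary points, and may output any point. It need not stay in the span of the client updates. In particular, it may fine-tune on the server or apply server-side gradient corrections.

**Theorem 2 (Lower bound).** *Fix $L,\Delta,K,M,\tau,n,s$ as above and a profile with $\kappa\ge8$. Let*
$$r_0=\lceil100+16\ln(N+n+1)\rceil,$$
*and let $\mathcal R_-$ be (3) with $\sigma_r$ replaced by $\sigma_{\max\{r,r_0\}}$. For every hybrid method there is a problem, in some finite dimension, that satisfies Assumptions 1–3, has this profile, and forces*
$$\mathbb E\|\nabla F(\hat w)\|^2\ge c_2\min\{\Lambda,\mathcal R_-\}$$
*for a universal constant $c_2>0$. Moreover, $\mathcal R\le2\mathcal R_-$ whenever*
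$$\sqrt{\Lambda\sigma_{r_0}^2/N}\ \ge\ \sqrt{\Lambda r_0s^2/n}+\Lambda\kappa r_0/N,\tag{4}$$
*and $\mathcal R\le(\sigma_0/\sigma_{r_0})\mathcal R_-$ whenever $\sigma_{r_0}>0$.*

**Remark 5 (Separation).** Take the profile of Remark 3. Theorem 2 shows that all three rows of the table are optimal up to a power of $\ln(N+n)$, and up to a constant under (4).

With $n=0$, every decentralized method has worst-case error at least $N^{-1/2}/\operatorname{polylog}N$. With $K=\tau=1$, no client update arrives, so every centralized method has worst-case error $\Omega(\Lambda)$ for each $n$. Guided merging is therefore polynomially faster than both classes once $n\ge N^{1+\delta}$ for a fixed $\delta>0$.

**Remark 6 (The signal-to-noise regime).** If all $\sigma_r$ vanish, then $\mathcal R_-=\mathcal R=\Lambda(1+\tau+C/M)/K$. The fallback attains this rate with $n=0$. In the regime where [1] obtains acceleration, centralized data thus improve the minimax rate by at most a constant factor.

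## 5. Conclusion

We have quantified the variance reduction that guided merging provides. It exchanges the leading part of the client noise spectrum for server noise in a comparable number of directions. This improves the convergence exponent under persistent noise, and Theorem 2 shows that the exchange is essentially the best possible.

The results have limits. The method waits for its buffers, uses each server sample once, and is tuned with knowledge of the profile. The lower bound concerns $Q=1$, fresh noise at each query and high dimension, and its instances have identical clients. It leaves a gap when almost all the variance lies in fewer than $r_0$ directions. We report no experiments.

## Appendix A. Proof

### A.1 Upper Bound

The first lemma finds bounded coefficients that cancel most of the noise. Write $\|v\|_W=(v^\top Wv)^{1/2}$.

**Lemma 1.** *Let $z_1,\dots,z_A$ be independent copies of a centered vector $z$. Suppose $W\succ0$ and $\delta>0$ satisfy*
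$$\|v\|_W\le\mathbb E|\langle v,z\rangle|+\delta\|v\|\ \text{ for all }v,\qquad A\ge144\,\mathbb E\,z^\top W^{-1}z .$$
*Then, with probability at least $1/2$, there are $c_i\in[0,2/A]$ with $\sum_ic_i=1$ and $\|\sum_ic_iz_i\|\le\delta/2$.*

*Proof.* Put $\bar z=\frac1A\sum_iz_i$, and define the nonnegative variables
$$Z_1=\|\bar z\|_{W^{-1}},\qquad Z_2=\sup_{\|v\|_W\le1}\Big(\mathbb E\langle v,z\rangle_+-\frac1A\sum_i\langle v,z_i\rangle_+\Big).$$
By Jensen's inequality, $\mathbb EZ_1\le1/12$.

Let $\varepsilon_i$ be independent random signs. The contraction principle [22] states that composing each term of a Rademacher sum with a 1-Lipschitz function does not increase its expected supremum. Together with symmetrization it gives
$$\mathbb EZ_2\le2\,\mathbb E\Big\|\frac1A\sum_i\varepsilon_iz_i\Big\|_{W^{-1}}\le\frac16 .$$
By Markov's inequality, $Z_1+Z_2\le1/2$ with probability at least $1/2$. Assume this event.

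Given a unit vector $v$, let $t_i=\mathbf 1\{\langle v,z_i\rangle>0\}$, let $\bar t$ be the mean of the $t_i$, and put $c_i=(1+t_i-\bar t)/A$. These weights are admissible. Since $\mathbb E\langle v,z\rangle_+=\frac12\mathbb E|\langle v,z\rangle|$,
$$\Big\langle v,\sum_ic_iz_i\Big\rangle=\frac1A\sum_i\langle v,z_i\rangle_++(1-\bar t)\langle v,\bar z\rangle\ge\frac12\mathbb E|\langle v,z\rangle|-\frac12\|v\|_W\ge-\frac\delta2 .$$

The admissible sums form a compact convex set. Let $y$ be its point of least norm. If $y\ne0$, every point of the set has inner product at most $-\|y\|$ with $v=-y/\|y\|$. Hence $\|y\|\le\delta/2$. ∎

**Lemma 2.** *Under Assumptions 1–2 and (2), a job at $w$ with $\mu=\nabla F(w)$ satisfies*
$$\mathbb E\|e\|^2\le10^{-3}\max\{\Lambda/K,\|\mu\|^2\}.$$
*If $C_0=0$, then $\mathbb E\|\xi\|^2\le\sigma_l^2/Q$. If $\bar\sigma=0$, then $\mathbb E\|z(w)\|^2\le4C_0\|\mu\|^2$.*

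*Proof.* Let $\vartheta=\eta_lQL$ and $X=L^2\max_{q<Q}\mathbb E\|w_q-w\|^2$, which is finite by induction on $q$. Smoothness gives $\mathbb E\|e\|^2\le X$.

Given $j$, the local gradient errors are martingale differences. Their unconditional second moments are at most
$$\nu=\sigma_l^2+2C_0\|\mu\|^2+2C_0X .$$
Thus $\mathbb E[\xi\mid j]=0$ and $\mathbb E\|\xi\|^2\le\nu/Q$.

Split each local gradient into $\nabla F_j(w)$, the change in $\nabla F_j$, and the sampling error. This gives
$$X\le3\vartheta^2\big[\sigma_g^2+(1+C_0)\|\mu\|^2+X+\nu/Q\big]\le3\vartheta^2\big[\bar\sigma^2+(1+3C_0)\|\mu\|^2+(1+2C_0)X\big].$$
By (2), $3\vartheta^2(1+2C_0)\le1/2$. Therefore
$$X\le6\vartheta^2\big[\bar\sigma^2+(1+3C_0)\|\mu\|^2\big]\le10^{-3}\max\{\Lambda/K,\|\mu\|^2\}.$$
If $\bar\sigma=0$, the same line gives $X\le10^{-3}\|\mu\|^2$. Then $\mathbb E\|z(w)\|^2\le C_0\|\mu\|^2+\nu\le4C_0\|\mu\|^2$. ∎

**Proof of Theorem 1.** Let $r$ attain the minimum in (3), and put $\epsilon^2=10^4\mathcal R$. In particular $\epsilon^2\ge\Lambda/K$. If $\epsilon^2>\Lambda$, output $w^0$, for which smoothness gives $\|\nabla F(w^0)\|^2\le2\Lambda$. Otherwise let $S=\lceil\Lambda/\epsilon^2\rceil\le2\Lambda/\epsilon^2$. We show that the error is at most $16\epsilon^2$.

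*Parameters and budget.* If $r\ge1$, set
$$A=1152\,r,\qquad B=\Big\lceil\kappa+\frac{C+\sigma_r^2/\epsilon^2}{4r}\Big\rceil,\qquad b=\Big\lceil\frac{As^2}{\epsilon^2}\Big\rceil .$$
If $r=0$, use the fallback with $A=1$ and $B=\lceil1+5(C+\sigma_0^2/\epsilon^2)\rceil$.

In both cases $AB\le2+2304\kappa r+288(C+\sigma_r^2/\epsilon^2)$. Each term of (3) is at most $10^{-4}\epsilon^2$. The number of rounds is therefore at most
$$\frac{2\Lambda}{\epsilon^2}\Big(1+\tau+\frac{AB}M\Big)\le K\Big(\frac{6+4608+576}{10^4}+\frac{576}{10^8}\Big)\le K .$$
For $r\ge1$, Assumption 3 gives $\epsilon^2\ge10^4\sqrt{\Lambda rs^2/n}\ge10^4\Lambda/n$. The number of server samples is therefore
$$Sb\le\frac{2\Lambda}{\epsilon^2}+\frac{2304\Lambda rs^2}{\epsilon^4}\le n .$$

Now condition on the start $w$ of a stage, and put $\mu=\nabla F(w)$. Buffers are formed by dispatch order, so the anchors $a_i=\mu+\bar z_i+\bar e_i$ are i.i.d., whatever the delays. Here $\bar z_i$ and $\bar e_i$ are the buffer means of the noise and the drift.

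*The case $r=0$.* Smoothness gives
$$F(w^+)\le F(w)-\frac{\|\mu\|^2}{2L}+\frac{\|a_1-\mu\|^2}{2L}.$$
By Definition 1 and Lemma 2,
$$\mathbb E\|a_1-\mu\|^2\le\frac{2(\sigma_0^2+C\|\mu\|^2)}B+2\cdot10^{-3}(\epsilon^2+\|\mu\|^2)\le\frac{\epsilon^2+\|\mu\|^2}2 .$$
Summing over the stages gives $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2+4\Lambda/S\le5\epsilon^2$.

*The case $r\ge1$: the atlas captures the gradient.* We claim that
$$\mathbb E\|P\mu\|^2\ge\tfrac15\big(\|\mu\|^2-\epsilon^2\big).\tag{5}$$
We may assume $\|\mu\|\ge\epsilon$. Take the decomposition of Definition 1. Let $\Sigma=\operatorname{Cov}z'$, and let $\bar z'$ be the mean of $z'$ over the first buffer.

Fix $v$ and put $x=\langle v,\bar z'\rangle$. Since $B\ge\kappa$,
$$\mathbb Ex^4\le(3+\kappa/B)(\mathbb Ex^2)^2\le4(\mathbb Ex^2)^2 .$$
Hölder's inequality $\mathbb Ex^2\le(\mathbb E|x|)^{2/3}(\mathbb Ex^4)^{1/3}$ then gives $\mathbb Ex^2\le4(\mathbb E|x|)^2$. Conditional Jensen gives $\mathbb E|x|\le\mathbb E|\langle v,\bar z_1\rangle|$.

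Hence $W=\Sigma/(4B)+\|\mu\|^2I$ satisfies the first condition of Lemma 1 for $\bar z_1$, with $\delta=\|\mu\|$. The second condition holds because
$$\mathbb E\,\bar z_1^\top W^{-1}\bar z_1\le\sum_i\frac{\lambda_i(\Sigma)/B}{\lambda_i(\Sigma)/(4B)+\|\mu\|^2}+\frac{\mathbb E\|z''\|^2}{B\|\mu\|^2}\le4r+\frac{\sigma_r^2+C\|\mu\|^2}{B\|\mu\|^2}\le8r=\frac A{144}.$$

Let $Y=\frac2A\sum_i\|\bar e_i\|^2$. By Lemma 2, $\mathbb EY\le0.002\|\mu\|^2$. On the event of Lemma 1, its weights satisfy $\|\sum_ic_i\bar e_i\|^2\le Y$ by convexity. On that event,
$$\|\mu-P\mu\|^2\le\Big\|\mu-\sum_ic_ia_i\Big\|^2\le\tfrac12\|\mu\|^2+2Y .$$
The event has probability at least $1/2$, so $\mathbb E\|P\mu\|^2\ge\frac14\|\mu\|^2-2\mathbb EY\ge\frac15\|\mu\|^2$. This proves (5).

*The case $r\ge1$: descent.* Smoothness and (1) give
$$F(w^+)\le F(w)-\frac{\|P\mu\|^2}{2L}+\frac{\|P(\hat g-\mu)\|^2}{2L}.$$
The server batch is independent of $P$, whose rank is at most $A$. Thus $\mathbb E\|P(\hat g-\mu)\|^2\le As^2/b\le\epsilon^2$. Summing over the stages and using (5),
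$$\tfrac15\big(\mathbb E\|\nabla F(\hat w)\|^2-\epsilon^2\big)\le\frac{2\Lambda}S+\epsilon^2\le3\epsilon^2 .\tag{6}$$
This proves the theorem.

In the setting of Remark 4, the bias adds at most $\rho^2\mathbb E\|P\mu\|^2$ to $\mathbb E\|P(\hat g-\mu)\|^2$. This multiplies the left side of (6) by $1-\rho^2$, which proves that remark. ∎

### A.2 Lower Bound

We use a chain of $T$ blocks, in which each block must be solved before the next gives any signal.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. Fix a smooth function $\Phi$ with $\Phi(-2)=0$ and $0\le\Phi'\le1$, such that $\Phi'=1$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$. Then $0\le\Phi\le4$.

In this subsection $w=(w_1,\dots,w_T)$ has blocks $w_t\in\mathbb R^m$. Given unit vectors $u_1,\dots,u_T\in\mathbb R^m$, let $\psi_0=1$ and $\psi_t=\chi(\|w_t-u_t\|^2)$, and define
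$$f(w)=\tfrac12\|w\|^2-\sum_{t=1}^Tf_t(w),\qquad f_t(w)=\psi_{t-1}\,\Phi(\langle u_t,w_t\rangle).$$
Call block $t$ *open* at $w$ if $\|w_t-u_t\|<1/2$. A fictitious block $0$ is always open. Let $p(w)$ be the largest open index.

**Lemma 3.** *There is a universal constant $\ell\ge1$ such that the following hold.*

*(a) $f$ is $\ell$-smooth and $f(0)-\inf f\le4T$.*

*(b) $\nabla f_t$ is supported on blocks $t-1$ and $t$, has norm at most $\ell$, and vanishes unless block $t-1$ is open.*

*(c) For $t>p(w)$, block $t$ of $\nabla f(w)$ equals $w_t-\alpha_t(w)u_t$ with $\alpha_t(w)\in[0,1]$. If $t>p(w)+1$, then $\alpha_t(w)=0$.*

*(d) If $p(w)<T$, then $\|\nabla f(w)\|\ge1/4$.*

*Proof.* The functions $\psi_t$ and $\Phi$ and their first two derivatives are bounded independently of $m$. Each block occurs in at most two of the $f_t$, so the Hessian of $f$ is bounded by a universal constant. Also $f(0)\le0$ and $f\ge-4T$. Both $\psi_t$ and $\nabla\psi_t$ vanish when block $t$ is not open. This proves (a)–(c), with $\alpha_t=\psi_{t-1}\Phi'(\langle u_t,w_t\rangle)$.

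For (d), take the least $t$ with $\|w_t-u_t\|>1/4$. It exists because block $T$ is not open, and it satisfies $\psi_{t-1}=1$. Put $x=\langle u_t,w_t\rangle$. Since $\chi'\le0$ and $\Phi\ge0$, block $t$ of the gradient equals
$$\omega\,(w_t-u_t)+(1-\Phi'(x))\,u_t\qquad\text{for some }\omega\ge1 .$$
If $x\ge-1$, then $(1-\Phi'(x))(x-1)\ge0$. The inner product of this block with $w_t-u_t$ is then at least $\|w_t-u_t\|^2$, so its norm exceeds $1/4$. If $x<-1$, its inner product with $u_t$ is at most $-1$. ∎

We count the output as a final query, so a method makes at most $V=N+n+1$ queries. The next lemma is a version of the standard random-rotation reduction (compare [21]).

**Lemma 4.** *Fix client and server oracles on $\mathbb R^d$, and let $U$ be a Haar orthogonal matrix. Run a hybrid method on the rotated oracles $x\mapsto Ug(U^\top x)$. Call $U^\top x$ and $g(U^\top x)$ the latent query and the latent answer. The run can be realized together with i.i.d. vectors $\gamma_1,\dots,\gamma_V\sim\mathcal N(0,I_d)$, independent of the oracle noise, so that the $i$-th latent query lies in the span of $\gamma_1,\dots,\gamma_i$ and the latent answers delivered before it.*

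*Proof.* Generate $U$ only as needed. Let $\mathcal V$ be the span of the latent queries and delivered latent answers so far. We maintain that $U|_{\mathcal V}$ has been generated and that, given everything generated, $U$ is uniform among its orthogonal extensions. Latent answers depend only on latent queries and independent noise, so generating them preserves this property.

If the $i$-th query has a nonzero component orthogonal to $U\mathcal V$, the preimage of that component has a uniform direction in $\mathcal V^\perp$. Generate this direction by projecting $\gamma_i$ onto $\mathcal V^\perp$ and normalizing. The latent query then lies in $\mathcal V+\mathbb R\gamma_i$.

When a latent answer is delivered, map its component orthogonal to $\mathcal V$ to a fresh uniform direction in $(U\mathcal V)^\perp$. By Haar invariance, both operations preserve the maintained property. The claim follows by induction. ∎

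**Proof of Theorem 2.** For $0<\theta^2\le\Lambda/(4\ell)$, put
$$T=\Big\lfloor\frac{\Lambda}{4\ell\theta^2}\Big\rfloor\ge\frac\Lambda{8\ell\theta^2},\qquad F(w)=\frac{\ell\theta^2}L\,f\Big(\frac{Lw}{\ell\theta}\Big).$$
Then $F$ is $L$-smooth, has gap at most $\Delta$, and has gradient $\theta\nabla f$. Every client has loss $F$, and every delay equals $\tau$. The server noise is $\mathcal N(0,s^2I)$.

From now on we work with $f$, so all noise vectors are divided by $\theta$. Say that a method *fails* if its output has $p<T$. By Lemma 3(d), failure with probability at least $1/4$ implies an error of at least $\theta^2/64$. If this holds on average over a random instance, it holds for some fixed instance.

Write $x_r=\sqrt{\Lambda\sigma_r^2/N}$. We prove such failure for $\theta^2=c\min\{\Lambda,\Xi\}$, where $c$ is a small universal constant and $\Xi$ is any positive one of the quantities
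$$\text{(i) }\frac{\Lambda(1+\tau)}K,\qquad\text{(ii) }\frac{\Lambda C}N,\qquad\text{(iii) }\min\Big\{x_{r-1},\frac{\Lambda\kappa r}N\Big\},\ r\ge1,\qquad\text{(iv) }\min\Big\{x_{r-1},\sqrt{\frac{\Lambda rs^2}n}\Big\},\ r>r_0 .$$
Any noise with kurtosis at most $\kappa$, rank at most $r$ and total variance at most $\sigma_{r-1}^2$ has the required profile, with $z''=0$.

**Step 1: a hidden noise subspace.** Take all $u_t$ equal to one unit vector $u$. Fix a subspace $H\subset\mathbb R^m$ of dimension $D+1$ that contains $u$. Let $\zeta$ be standard Gaussian in $H\cap u^\perp$, let $\beta\sim\text{Bernoulli}(\pi)$ be independent of it, and put
$$z=(\beta/\pi)(u+\zeta)-u .$$
At a point with $t=p(w)+1\le T$, a client adds the noise $-\alpha_t(w)z$ to block $t$. That block of its answer is then
$$w_t-\alpha_t(w)(\beta/\pi)(u+\zeta).$$
If $p(w)=T$, the client adds no noise.

The vector $z$ is centered, has rank at most $D+1$, and satisfies $\mathbb E\|z\|^2\le(D+1)/\pi$. For $D=0$ and $\pi=1$ it is zero.

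For $\pi\le1/2$, its kurtosis is at most $4/\pi$. To see this, let $X=\langle v,z\rangle$. Given $\beta=0$, we have $X^2=\langle v,u\rangle^2\le\mathbb EX^2$. Given $\beta=1$, $X$ is Gaussian with second moment at most $\mathbb EX^2/\pi$. Hence $\mathbb EX^4\le(1+3/\pi)(\mathbb EX^2)^2$.

For each block $t$, draw in advance an i.i.d. list of pairs $(\beta,\zeta)$, to be used in order of dispatch. Call a pair *successful* if $\beta=1$. Let $N_t\ge1$ be the number of pairs needed until the affine hull of the successful $\zeta$'s meets the open unit ball. The $N_t$ are independent, and we claim that
$$\Pr\big[N_t\ge(D+1)/(80\pi)\big]\ge1/2.\tag{7}$$

Let $k=\lfloor D/20\rfloor$. If $k\ge1$, the mean of $k$ standard Gaussian vectors is independent of their differences. The squared distance from $0$ to their affine hull therefore has law $\chi^2_{D-k+1}/k$. Since $D-k+1\ge19k+1$, Chebyshev's inequality shows that this is below $1$ with probability at most $1/4$. If $k=0$, the hull is empty.

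By Markov's inequality, the first $\lfloor(k+1)/(4\pi)\rfloor$ pairs contain more than $k$ successes with probability at most $1/4$. Since $k+1\ge(D+1)/20$, (7) follows.

**Step 2: proof of (i)–(iii).** Rotate the instance of Step 1, apply Lemma 4, and work with latent vectors. Write the noise of the $i$-th server answer as $(s/\theta)\gamma_i'$, with $\gamma_i'$ standard Gaussian.

For each $t$, let $\Gamma_t$ be the $m\times(V+n)$ matrix formed by block $t$ of all the $\gamma_i$ and $\gamma_i'$. Let $\Pi$ be the projection onto $H$. As $m\to\infty$, the least singular value of $(I-\Pi)\Gamma_t$ tends to infinity in probability, while the law of $\|\Pi\Gamma_t\|$ stays fixed. Choose $m$ so large that, with probability at least $3/4$,
$$s_{\min}\big((I-\Pi)\Gamma_t\big)\ge\|\Pi\Gamma_t\|+\theta\sqrt n/s\qquad\text{for all }t\le T.\tag{8}$$
The last term is omitted if $n=0$. Assume (8).

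Let $k_t$ be the round of the first query with $p\ge t$, with $k_0=0$ and $k_t=\infty$ if there is none. Suppose $k_t<\infty$. Let $w$ be that query, and let $t'\ge t$ be an open block of it. All earlier queries have $p<t$.

By Lemmas 3(c) and 4 and induction over the queries, $w_{t'}=v+y$, where:

- $v$ is a combination of vectors $u+\zeta$ from successful pairs of list $t'$ that have already been delivered;
- $y$ is a combination of the vectors $(\gamma_i)_{t'}$ and $(\gamma_i')_{t'}-(\theta\alpha_i/s)u$, for some numbers $\alpha_i\in[0,1]$.

By (8), $\|\Pi y\|\le\|(I-\Pi)y\|$. Since $v,u\in H$,
$$\|v-u\|\le\|v+\Pi y-u\|+\|(I-\Pi)y\|\le\sqrt2\,\|w_{t'}-u\|<1/\sqrt2 .$$
Write $v=\sum_ic_i(u+\zeta_i)$ and $\bar c=\sum_ic_i$. Then $\bar c>0$, and
$$\Big\|\sum_ic_i\zeta_i\Big\|^2<\tfrac12-(1-\bar c)^2\le\bar c^2 .$$
The affine hull of the delivered successful $\zeta$'s thus meets the open unit ball. Hence at least $N_{t'}\ge1$ pairs of list $t'$ have been delivered.

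No list beyond $t$ has been used, so $t'=t$. The delivered pairs of list $t$ were dispatched in rounds $k_{t-1},\dots,k_t-\tau-1$. Therefore $k_t-k_{t-1}\ge\tau+\lceil N_t/M\rceil$, and
$$k_T\ge\sum_{t=1}^T\big(\tau+\lceil N_t/M\rceil\big).\tag{9}$$
The method fails if $k_T>K$.

With zero client noise, (9) gives $k_T\ge T(1+\tau)$, which proves (i). It also gives failure whenever $T>K$. In the remaining cases we may therefore assume $T\le K$.

For (ii) and (iii), set
$$Z=200N/T,\qquad D+1=\lceil4Z/\kappa\rceil,\qquad 1/\pi=\max\{2,\ Z/(D+1)\}.$$
Since $\kappa\ge8$ and $Z\ge200$, we have $4/\pi\le\kappa$ and $Z\le(D+1)/\pi\le2Z$.

By (7), with probability at least $1/2$, at least half of the $N_t$ are at least $Z/80$. On this event and (8), (9) gives $k_T\ge TZ/(160M)>K$. The method thus fails with probability at least $1/4$.

It remains to check the profile. In the original units the client variance is at most $2Z\theta^2$, and $Z\le1600\,\ell N\theta^2/\Lambda$.

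- In case (iii), a small $c$ ensures $4Z/\kappa\le r$ and $2Z\theta^2\le\sigma_{r-1}^2$.
- In case (ii), noise occurs only where $\|\nabla F\|\ge\theta/4$. Its variance is thus at most $32Z\|\nabla F\|^2$, and a small $c$ ensures $32Z\le C$.

**Step 3: proof of (iv).** We now use no rotation. Let $m=\lfloor r/2\rfloor\ge50+8\ln V$ and $\sigma=\sigma_{r-1}$. Draw the $u_t$ independently and uniformly from $\{\pm m^{-1/2}\}^m$.

A client adds independent Gaussian noise of variance $\sigma^2/(2m\theta^2)$ to each coordinate of blocks $p(w)$ and $p(w)+1$, where these exist. In the original units this noise has rank at most $r$, total variance at most $\sigma^2$ and kurtosis $3$, so it has the required profile. We deliver all answers immediately, which only helps the method.

If block $t$ is open at a fixed point $w$, then $\langle w_t/\|w_t\|,u_t\rangle>\sqrt3/2$. By Hoeffding's inequality,
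$$\Pr_{u_t}[\text{block }t\text{ is open at }w]\le e^{-3m/8}.\tag{10}$$

Define the *level-$t$ oracles* by deleting $f_{t+1},\dots,f_T$ and replacing $p(w)$ by the largest open index below $t$. They depend only on $u_1,\dots,u_t$. By Lemma 3(b), they agree with the true oracles wherever $p(w)<t$.

Consider a modified run with a counter $t$, initially $1$. At each query, increase the counter by one if block $t$ is open. If the counter reaches $T+1$, the run *finishes*. Otherwise answer at the level of the counter.

Call a query *lucky* if it opens a block whose index exceeds the counter at the time the query is issued. Given the history, the vectors $u_{t'}$ beyond the counter are still uniform. By (10) and $T\le K\le V$, a lucky query occurs with probability at most $V^2e^{-3m/8}<1/4$.

If there is no lucky query and the modified run does not finish, it coincides with the true run and the method fails. It therefore suffices to show that the modified run finishes with probability at most $1/4$.

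Charge $\ell^2\theta^2m/\sigma^2$ for each client answer and $\ell^2\theta^2/s^2$ for each server answer. Call level $t$ *cheap* if the counter passes it and the answers given at that level cost at most $m/64$ in total.

Condition on $u_1,\dots,u_{t-1}$ and on the history at the moment the counter reaches $t$. The vector $u_t$ is still uniform. Continue with the level-$t$ oracles without moving the counter. Stop at the output, or just before the answer that would raise the cost above $m/64$.

Let $\mathbb P$ be the joint law of $u_t$ and this transcript, including its last query. Let $\mathbb P_0$ be the same law with $f_t$ also deleted. Under $\mathbb P_0$, the transcript is independent of $u_t$.

By Lemma 3(b), deleting $f_t$ shifts the mean of an answer by at most $\ell$. The shift is nonzero only if block $t-1$ is open. In that case it lies in blocks $t-1$ and $t$, both of which carry the client's Gaussian noise. The Kullback–Leibler divergence of each answer is thus at most its charge. By the chain rule,
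$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le m/64 .$$

Let $E$ be the event that some query in the transcript opens block $t$. By (10), $\mathbb P_0(E)\le Ve^{-3m/8}\le e^{-m/4}$. The data-processing inequality for the indicator of $E$ gives
$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\ln2}{m/4}\le\frac1{16}+\frac{4\ln2}{50}<\frac18 .$$
A cheap level implies $E$. The expected number of cheap levels is therefore at most $T/8$.

In case (iv), a small $c$ ensures that the total cost of the run is at most
$$\ell^2\theta^2\big(mN/\sigma^2+n/s^2\big)\le mT/128 .$$
Finishing then requires at least $T/2$ cheap levels. By Markov's inequality this has probability at most $1/4$, which proves (iv).

**Step 4: combining the bounds.** Let
$$y_r=\sqrt{\Lambda rs^2/n}+\Lambda\kappa r/N,\qquad \tilde x_r=x_{\max\{r,r_0\}},\qquad \Psi=\min_r(\tilde x_r+y_r).$$
The sequence $\tilde x_r$ is nonincreasing. The sequence $y_r$ is nondecreasing and unbounded, with $y_0=0$. Let $r$ be the least index with $y_r\ge\tilde x_r$.

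If $r=0$, then $\Psi=0$. Otherwise $\Psi\le2y_r$ and $\Psi\le2\tilde x_{r-1}$. With $r'=\max\{r,r_0+1\}$, this gives
$$\Psi\le2\min\{x_{r'-1},y_{r'}\}.$$
The right side is at most twice the sum of quantities (iii) and (iv) at $r'$. Together with (i) and (ii), this proves the lower bound $c_2\min\{\Lambda,\mathcal R_-\}$.

Finally, (4) says that $x_{r_0}\ge y_{r_0}$. Under this condition, every $r<r_0$ satisfies $\tilde x_r+y_r\ge x_{r_0}\ge\frac12(x_{r_0}+y_{r_0})$, while $\tilde x_r=x_r$ for $r\ge r_0$. Hence $\mathcal R\le2\mathcal R_-$. The last assertion follows from $x_r\le(\sigma_0/\sigma_{r_0})\tilde x_r$. ∎
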